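# Common Learning through Noisy Private Messages

Claude

*Autonomous unpublished manuscript*

Finitely many agents with mutually absolutely continuous priors observe arbitrary private stochastic processes. They exchange bits, in synchronous rounds, over private channels with independent noise. We give one rule for sending the bits under which any given sequence of events that almost surely holds in the long run becomes and remains common $p$-belief, almost surely, for every $p<1$. The rule needs only that the number of bits per period tend to infinity, however slowly. Without this condition no rule works for all processes. Under a common prior we also find the worst-case cost of making the forecasts of $n$ agents with $M$ types each approximately common $p$-belief. For forecasts of $n$ quantities, a fixed small tolerance and a fixed failure probability, the cost is bounded if $p<1/n$ and of order $\log\log M$ if $1/n<p<1$. *Journal of Economic Literature* Classification Numbers: C72, D82, D83.

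## 1. Introduction

This paper asks what must be added to individual learning in order to turn it into common learning. Monderer and Samet (1995) showed that nothing need be added when the agents have a common prior, their private information is finite, and the process they observe is public. We show that all three assumptions can be dropped if the priors have the same null sets and the agents can exchange a few unreliable private messages.

Two lines of work bear on the question. The first looks for processes under which common learning occurs by itself. Monderer and Samet noted that their theorem fails for infinite partitions. Cripps, Ely, Mailath, and Samuelson (2008) proved common learning of a parameter for two agents whose private signals are finite and i.i.d. over time. It can fail when the signals are countable (2008) or serially dependent (2013). The positive results for high levels of belief thus restrict the process. For arbitrary information there is the critical path theorem of Kajii and Morris (1997b): under a common prior, a very likely event is very likely to be common $p$-belief among $n$ agents, provided $p<1/n$. Without a common prior this bound is lost (Oyama and Tercieux, 2010).

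The second line studies communication. Public announcements of posteriors lead to common knowledge when partitions are finite (Geanakoplos and Polemarchakis, 1982). Unreliable messages do not (Halpern and Moses, 1990; Rubinstein, 1989), and delayed messages can destroy common learning that would otherwise occur (Steiner and Stewart, 2011). It is familiar that unreliable messages can produce common $p$-belief in simple coordinated attack problems (Halpern and Tuttle, 1993; Morris and Shin, 1997). With arbitrary private information there is a further difficulty. A listener who finds a message less plausible than a transmission error disregards it, and his doubts may spread through the whole hierarchy of beliefs.

Our main theorem overcomes this difficulty with no restriction on the processes. In each period the agents hold a few yes-or-no polls. An agent's answer is determined by his own hierarchy of beliefs, through a formula that is the same in every model. The polls produce common learning whenever the number of rounds per period tends to infinity, and we show that this condition is necessary. It follows that a discrete parameter which each agent learns alone can always be commonly learned. This covers the counterexamples of Cripps et al. It also follows that opinions which merge with the pooled opinion can be made to merge commonly.

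For an illustration, think of two traders who follow different sources and speak over a bad telephone line. Each says "yes" if he is nearly sure of the fact in question, gives at least a small probability $\gamma$ to both being nearly sure, gives at least $\gamma$ to both passing these two tests, and so on. Because $\gamma$ is small, the tests are very likely to be passed. Because it is positive, every trader who says "yes" finds a clear "yes" from the other credible. This lower bound, reminiscent of the grain of truth in Kalai and Lehrer (1993), lets the poll convert weak common belief into strong common belief.

The length of a poll does not depend on the amount of private information. Matters are different for agents who disagree and wish to reach a commonly believed forecast. Aaronson (2005) showed that approximate agreement, with high probability, takes a bounded number of bits. We show that common $p$-belief of the agreed forecast, for $1/n<p<1$, takes order $\log\log M$ bits in the worst case, where $M$ is the number of types. The upper bound holds for noisy private messages and the lower bound holds even for noiseless public ones.

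Throughout, the agents follow an agreed protocol. We do not study their incentives to do so.

## 2. The Noisy Common Learning Theorem

There are $n\ge2$ agents, with mutually absolutely continuous priors $\mu_1,\dots,\mu_n$ on a measurable space $(\Omega,\Sigma)$. The signals of agent $i$ are described by an arbitrary filtration $(\mathcal F_i^t)_{t\ge1}$.

After the signals of date $t$ are observed there are at most $k_t$ *rounds*. In a round each agent sends one bit to each other agent. Each bit is flipped with probability $\eta\in(0,1/2)$, independently of everything else, and only the addressee sees the result. A *protocol* specifies each bit as a measurable function of the sender's signals and the bits he has received. Our negative results also allow the agents independent private randomizing devices.

We extend each $\mu_i$ by the law of the noise and write $E_i$ for its expectation. Let $\mu$ be the average of the $\mu_i$. Relations between events hold up to null sets. By absolute continuity,

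$$\varphi(\gamma)=\sup\{\mu(E):\mu_i(E)\le\gamma\text{ for some }i\}\to0\quad\text{as }\gamma\to0.$$

Let $\mathcal G_i^t$ be agent $i$'s information at the end of date $t$, and put

$$B_t^p(E)=\bigcap_i\{\mu_i(E\mid\mathcal G_i^t)\ge p\},\qquad C_t^p(E)=\bigcap_{s\ge1}(B_t^p)^s(E).$$

Thus $C_t^p(E)$ is the event that $E$ is *common $p$-belief*. An event $F$ is *$p$-evident* if $F\subseteq B_t^p(F)$. Every $p$-evident subset of $E$ lies in $C_t^p(E)$, and $C_t^p(E)$ is itself $p$-evident (Monderer and Samet, 1989; Kajii and Morris, 1997a).

A sequence of events $(S_t)$ *holds eventually* if almost every state lies in $S_t$ for all large $t$. Every nondecreasing sequence with $\mu(S_t)\to1$ does. The sequence is *commonly learned* if $(C_t^p(S_t))$ holds eventually for every $p<1$. Since $S_t\cap C_t^p(S_t)$ is $(2p-1)$-evident, this is equivalent to:

$$\text{for each }p<1\text{ there are }p\text{-evident events }F_t\subseteq S_t\text{ which hold eventually.}\tag{1}$$

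We now describe the protocol. Put

$$\lambda=\frac{1-\eta}{\eta},\qquad\beta=\frac{1-2\eta}{4},\qquad c=2\beta^2.$$

Fix an integer $g\ge2$ with $(n-1)\ln\lambda\le c(g-1)/3$. For $m\ge1$ let $\ell_m=g^m$ and $\gamma_m=e^{-c\ell_m/3}$. Then

$$\lambda^{(n-1)(\ell_1+\dots+\ell_{m-1})}\le1/\gamma_m.\tag{2}$$

Let $\mathcal H_i$ denote agent $i$'s current information. In a *poll* of length $\ell$ on events $A_i\in\mathcal H_i$, each agent $i$ sends the indicator of $A_i$ to all the others in $\ell$ consecutive rounds. *Poll $m$ of date $t$* has length $\ell_m$, and its events are $A_i=\bigcap_sA_i(s)$, where

$$\begin{aligned}A_i(0)&=\{\mu_i(S_t\mid\mathcal H_i)\ge1-\gamma_m^3\},\\ A_i(s+1)&=A_i(s)\cap\{\mu_i(\textstyle\bigcap_jA_j(s)\mid\mathcal H_i)\ge\gamma_m\}.\end{aligned}\tag{3}$$

Under the *polling rule* for $(S_t)$, the agents hold polls $m(t),m(t)-1,\dots,1$ at date $t$, in this order. Here $m(t)$ is the largest $m\ge0$ with $\ell_1+\dots+\ell_m\le k_t$.

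**THE NOISY COMMON LEARNING THEOREM.**

(a) *Suppose $k_t\to\infty$. For all mutually absolutely continuous priors and all filtrations, every sequence $(S_t)$ in $\Sigma$ that holds eventually is commonly learned under its polling rule.*

(b) *Suppose $k_t\not\to\infty$. There is a model with a common prior and finitely many signals at each date, and a nondecreasing sequence with $\mu(S_t)\to1$, which is not commonly learned under any protocol.*

The proof rests on three lemmas. The first is a maximal inequality for weak common belief. Its last assertion, for a single date, is a form of the critical path theorem.

**LEMMA 1.** *Let $(\mathcal H_i^t)$ be filtrations indexed by a finite or infinite sequence of dates, let $W$ be an event, and let $\gamma>0$. There are events $\tilde A_i^t\in\mathcal H_i^t$ such that*

$$\mu_i\Big(W\cap\bigcap_j\tilde A_j^t\;\Big|\;\mathcal H_i^t\Big)\ge\gamma\quad\text{on }\tilde A_i^t,\tag{4}$$

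*and $V=W\cap\bigcap_{i,t}\tilde A_i^t$ satisfies $\mu(V^c)\le\mu(W^c)+n\varphi(\gamma)$. If the prior is common and $\gamma<1/n$, then $\mu(V^c)\le\mu(W^c)/(1-n\gamma)$.*

*Proof.* Start with $A_i=\Omega$ for all $i$, and treat the dates in increasing order. At date $t$ let the agents take turns cyclically, infinitely often. In $i$'s turn, delete from $A_i$ the set

$$D=A_i\cap\Big\{\mu_i\Big(W\cap\bigcap_jA_j\;\Big|\;\mathcal H_i^t\Big)<\gamma\Big\}\in\mathcal H_i^t.$$

Let $\tilde A_i^t$ be what remains after all turns of date $t$, and begin the next date with these sets. Dominated convergence gives (4).

Deleting $D$ removes from $W\cap\bigcap_jA_j$ a part of $\mu_i$-measure at most $\gamma\mu_i(D)$. The sets deleted in $i$'s turns, over all dates, are disjoint subsets of $V^c$. Hence the union $L_i$ of the parts removed in his turns satisfies $\mu_i(L_i)\le\gamma\mu_i(V^c)\le\gamma$. Both bounds follow from $V^c=W^c\cup\bigcup_iL_i$. ∎

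For the next two lemmas fix a moment within a date. Call a random variable or event *past* if it is measurable with respect to $\Sigma$ and the noise up to that moment. Let $\mathcal H_i$ be $i$'s information at that moment and $\mathcal H_i'$ his information after some further rounds of the same date. Let $w_z$ be the probability, conditional on all past events, that he receives the string $z$ in these rounds. When he receives $z$, Bayes' rule gives, for bounded past $U$,

$$E_i(U\mid\mathcal H_i')=\frac{E_i(Uw_z\mid\mathcal H_i)}{E_i(w_z\mid\mathcal H_i)}.\tag{5}$$

**LEMMA 2.** *If agent $i$ receives $b$ bits, then under any protocol and for every past event $E$,*

$$\lambda^{-b}\mu_i(E\mid\mathcal H_i)\le\mu_i(E\mid\mathcal H_i')\le\lambda^b\mu_i(E\mid\mathcal H_i).$$

*Proof.* Use (5) and $\eta^b\le w_z\le(1-\eta)^b$. ∎

In a poll of length $\ell$ each agent receives $n-1$ blocks of $\ell$ bits. Let $N_j$ be the event that at most $(1/2-\beta)\ell$ bits are flipped in each block addressed to $j$.

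**LEMMA 3.** *Consider a poll of length $\ell$ on $(A_i)$. Put $R=\bigcap_iA_i$ and $\rho=e^{-c\ell}$, and suppose that $\mu_i(R\mid\mathcal H_i)\ge\gamma>0$ on $A_i$ for each $i$. Then after the poll:*

(a) *$\mu_i(N_j^c\mid\mathcal H_i')\le n\rho$ for $j\ne i$;*

(b) *$\mu_i(R^c\mid\mathcal H_i')\le\rho/\gamma$ on $R\cap N_i$;*

(c) *on $A_i$, for bounded past $U$,*

$$E_i(U1_R\mid\mathcal H_i')=\mu_i(R\mid\mathcal H_i')\,\frac{E_i(U1_R\mid\mathcal H_i)}{\mu_i(R\mid\mathcal H_i)}.$$

*Proof.* The bits sent in a poll are fixed before it starts, so $N_j$ is independent of $\mathcal H_i'$. Since $1/2-\beta=\eta+\beta$, Hoeffding's inequality gives (a).

On $R$ all agents send ones, so $w_z$ equals a constant $w_z^*$ there. With (5) this gives (c).

On $R\cap N_i$ the string $z$ received by $i$ has at least $(1/2+\beta)\ell$ ones in every block. On $A_i\setminus R$ some other agent sends zeros. For such a string $z$ we therefore have, on $A_i\setminus R$,

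$$w_z\le\lambda^{-2\beta\ell}w_z^*\le\rho w_z^*,$$

where we used $\ln\lambda=\ln\frac{1+4\beta}{1-4\beta}\ge\beta$. Now (5) gives (b). ∎

*Proof of part (a).* Fix $p\in(0,1)$ and put $\kappa=(1-p)/2$. Take $m$ so large that $\gamma=\gamma_m\le\kappa/n$. Poll $m$ is held at all late dates, and we consider only these. Let $\mathcal H_i^t$ be $i$'s information just before it. Write $A_i^t(s)$, $A_i^t$, $R_t$, and $N_i^t$ for its events. Define

$$K_i^t=\{\mu_i(S_t\cap R_t\mid\mathcal G_i^t)\ge1-\kappa\},\qquad F_t=S_t\cap R_t\cap\bigcap_iK_i^t.$$

We first show that $F_t$ is $p$-evident. By (3) and dominated convergence, Lemma 3 applies with $\rho=\gamma^3$. On $R_t\cap N_j^t$, just after the poll, agent $j$ gives probability at most $\gamma^2$ to $R_t^c$, by Lemma 3(b). He gives at most $\gamma^2$ to $R_t\setminus S_t$, by Lemma 3(c) and the definition of $A_j^t(0)$. By Lemma 2 and (2), the remaining polls multiply these probabilities by at most $1/\gamma$. As $2\gamma\le\kappa$,

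$$R_t\cap N_j^t\subseteq K_j^t.$$

In the same way Lemma 3(a) gives $\mu_i((N_j^t)^c\mid\mathcal G_i^t)\le n\gamma^2$ for $j\ne i$. Hence on $K_i^t$,

$$\mu_i(F_t\mid\mathcal G_i^t)\ge\mu_i\Big(S_t\cap R_t\cap\bigcap_{j\ne i}N_j^t\;\Big|\;\mathcal G_i^t\Big)\ge1-\kappa-n^2\gamma^2\ge p.$$

So $F_t$ is $p$-evident, and $F_t\subseteq C_t^p(S_t)$.

Next we bound the probability that $F_t$ occurs at all late dates. Apply Doob's inequality to the conditional probabilities of $\bigcup_{t\ge T}S_t^c$. It gives

$$\mu_i\Big(\bigcup_{t\ge T}A_i^t(0)^c\Big)\le\gamma^{-3}\mu_i\Big(\bigcup_{t\ge T}S_t^c\Big)\to0\quad\text{as }T\to\infty.$$

We can therefore choose $T$ so that $W=\bigcap_{t\ge T}\big(S_t\cap\bigcap_iA_i^t(0)\big)$ has $\mu(W^c)\le\gamma$. Apply Lemma 1 to $W$ and $(\mathcal H_i^t)_{t\ge T}$.

Since $W\subseteq A_i^t(0)\in\mathcal H_i^t$, inequality (4) implies $\tilde A_i^t\subseteq A_i^t(0)$. By (3), (4), and induction, $\tilde A_i^t\subseteq A_i^t(s)$ for all $i$ and $s$. Consequently

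$$V\subseteq S_t\cap R_t\quad\text{for all }t\ge T,\qquad\mu(V^c)\le\alpha_m:=\gamma_m+n\varphi(\gamma_m).$$

Now $\mu_i(V^c)\le n\alpha_m$. By Doob's inequality, the event that $\mu_i(V\mid\mathcal G_i^t)<1-\kappa$ for some $t$ has $\mu_i$-probability at most $n\alpha_m/\kappa$. Hence

$$\mu\Big(\bigcap_{t\ge T}C_t^p(S_t)\Big)\ge\mu\Big(\bigcap_{t\ge T}F_t\Big)\ge1-\alpha_m-n\varphi(n\alpha_m/\kappa).$$

The protocol does not depend on our choice of $m$, and the right side tends to one as $m\to\infty$. ∎

Our counterexamples use the following chain, of the kind found in Rubinstein (1989). At date $t$ a number $J_t\in\{0,\dots,Q_t\}$ is drawn, with $Q_t$ even. Agent 1 observes its cell in $\{0,1\},\{2,3\},\dots,\{Q_t\}$. The others observe its cell in $\{0\},\{1,2\},\dots,\{Q_t-1,Q_t\}$.

$(*)$ *Suppose that at the end of date $t$ every agent with a two-point cell gives probability less than $p$ to its lower point. Then every $p$-evident event $F\subseteq\{J_t<Q_t\}$ is null.*

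Indeed, otherwise take the largest $j$ for which $F\cap\{J_t=j\}$ is not null. On this event the agent with cell $\{j,j+1\}$ gives $F$ probability less than $p$.

*Proof of part (b).* Let the $J_t$ be independent and uniform, with $Q_t=2^t$. Put $S_t=\{J_s<Q_s\text{ for all }s\ge t\}$, so that $\mu(S_t)\to1$. For $p>0$ we have $C_t^p(S_t)\subseteq\{J_t<Q_t\}$, since agent 1 knows when $J_t=Q_t$.

Suppose $k_t\le k$ for infinitely many $t$. At the end of these dates the upper point of a two-point cell has probability at least $\lambda^{-(n-1)k}/2$, by Lemma 2. By $(*)$, $C_t^p(S_t)$ is null at all of them when $p>1-\lambda^{-(n-1)k}/2$. ∎

Absolute continuity cannot be omitted from part (a), however fast $k_t$ grows. Keep the same $S_t$ and let the $J_t$ be independent under each $\mu_i$. Let $\mu_i$ make $i$'s cells equally likely and give the lower point of each of his two-point cells conditional probability $\lambda^{-(n-1)k_t}/(t+1)$. Then $\mu_i(S_t)\to1$ for every $i$. Yet by Lemma 2 and $(*)$, under any protocol $S_t$ is nowhere common $p$-belief once $1/(t+1)<p$.

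## 3. Common Learning of a Parameter

Let $\theta$ be a random variable with countably many values. Agent $i$ *learns $\theta$ alone* if $\mu_i(\theta=a\mid\mathcal F_i^t)\to1$ almost surely on $\{\theta=a\}$, for each $a$. The agents *commonly learn* $\theta$ if for every $p<1$, almost surely, its true value is common $p$-belief at all late dates.

**THEOREM 1.** *If $k_t\to\infty$ and each agent learns $\theta$ alone, then the agents commonly learn $\theta$ under a polling rule. If $k_t\not\to\infty$, there is a model with a common prior and finitely many signals at each date in which each agent learns a binary $\theta$ alone, but no protocol yields common learning.*

*Proof.* Let $\theta_i^t$ be the value, if any, to which $\mu_i(\cdot\mid\mathcal F_i^t)$ gives probability above $1/2$. The events $S_t=\{\theta_i^t=\theta\text{ for all }i\}$ hold eventually. Use their polling rule and take $F_t$ as in (1). For every $i$,

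$$F_t\cap\{\theta=a\}=F_t\cap\{\theta_i^t=a\},$$

and agent $i$ knows $\theta_i^t$. So this event is $p$-evident, which proves the first claim.

For the second, let $\theta\in\{0,1\}$ be uniform and use the chain, with the $J_t$ independent given $\theta$. If $\theta=0$, then $J_t$ is uniform. If $\theta=1$, the probability of $j$ is proportional to $2^{-j}$. Choose even numbers $Q_t\ge8$ recursively so that

$$2^{-Q_t}\prod_{s\le t}(Q_s+1)\le1.$$

An agent's lowest cell has probability at least $1/2$ if $\theta=1$ and at most $1/4$ if $\theta=0$. By the law of large numbers and martingale convergence, he learns $\theta$ alone.

When $J_t=Q_t$, the probability of $\theta=1$ given $J_1,\dots,J_t$ is at most $1/2$. Agent 1's posterior is an average of such probabilities, so $C_t^p(\theta=1)\subseteq\{J_t<Q_t\}$ for $p>1/2$. Before the messages of date $t$, the upper point of a two-point cell has probability at least $1/3$, since this holds given $\theta$ and all earlier history. By Lemma 2 and $(*)$, $C_t^p(\theta=1)$ is null whenever $p>1-\lambda^{-(n-1)k_t}/3$. For some $p<1$ this happens at infinitely many dates. ∎

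## 4. Common Merging of Opinions

Let $\mathcal T_t\subseteq\Sigma$ be the events to be predicted at date $t$, for example the entire future of a process. The distance between two conditional probabilities is the essential supremum, over $E\in\mathcal T_t$, of the absolute difference between the probabilities they give to $E$.

Let $\mathcal F^t$ be the join of the $\mathcal F_i^t$. Agent $i$'s *silent* opinion is $\mu_i(\cdot\mid\mathcal F_i^t)$, his *pooled* opinion is $\mu_i(\cdot\mid\mathcal F^t)$, and his *actual* opinion is $\mu_i(\cdot\mid\mathcal G_i^t)$. Let $\Delta_t$ be the largest distance between any agent's silent opinion and any agent's pooled opinion.

**THEOREM 2.** *Suppose $k_t\to\infty$ and $\Delta_t\to0$ almost surely. There is a polling rule with the following property. For every $p<1$ and $\delta>0$, almost surely, it is common $p$-belief at all late dates that the actual opinions are within $\delta$ of one another.*

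*Proof.* Choose increasing dates $T_m$ with $\mu(\sup_{t\ge T_m}\Delta_t>1/m)\le2^{-m}$. Put $\varepsilon_t=1/m$ for $T_m\le t<T_{m+1}$, and $\varepsilon_t=1$ before $T_1$. The events $S_t=\{\Delta_t\le\varepsilon_t\}$ hold eventually. Use their polling rule.

We may assume $2(1-p)<\delta$. Take $F_t$ as in (1). The messages are functions of the pooled signals and of independent noise, so for $E\in\Sigma$,

$$\mu_i(E\mid\mathcal G_i^t)=E_i\big(\mu_i(E\mid\mathcal F^t)\mid\mathcal G_i^t\big).$$

On $F_t$ agent $i$ gives probability at least $p$ to $S_t$. His actual opinion is therefore within $\varepsilon_t+1-p$ of his silent one. On $S_t$ the silent opinions are within $2\varepsilon_t$ of one another. Thus on the $p$-evident event $F_t$ the actual opinions are within $4\varepsilon_t+2(1-p)$ of one another, which is less than $\delta$ for large $t$. ∎

The hypothesis on $\Delta_t$ holds when the agents have countable initial partitions, observe a discrete public process, and predict that process. Indeed, let $P$ be a non-null cell of one of the partitions or of their join. The law of the process under $\mu_j(\cdot\mid P)$ is absolutely continuous with respect to its law under $\mu$. By Blackwell and Dubins (1962), the two conditional laws given the history merge in total variation, almost surely on $P$. Hence $\Delta_t\to0$. With polls, then, the common merging of Monderer and Samet (1995, Theorem 2), measured in total variation, extends to countable partitions and different priors.

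## 5. The Cost of a Common Forecast

We turn to agents whose opinions need not merge by themselves. In this section the prior $\mu$ is common and there is a single date, which we omit from the notation. Logarithms are to base 2.

Let $Y$ be a random vector in $[0,1]^d$. Agent $i$'s *forecast* after the messages is $q_i=E(Y\mid\mathcal G_i)$. The forecasts are *$(p,\varepsilon)$-settled* at a state if, for some rational vector $r$, it is common $p$-belief there that $\|q_i-r\|_\infty\le\varepsilon$ for all $i$.

Let $\mathcal I$ be the largest mutual information between the signals of two distinct agents. If each agent has at most $M$ types, then $\mathcal I\le\log M$.

**THEOREM 3.** *Fix $n$, $d$, $\eta$, and $p,\varepsilon,\delta\in(0,1)$. There is a constant $C$ such that, in every common prior model with $\mathcal I<\infty$, some protocol of at most $C\log(2+\mathcal I)$ rounds leaves the forecasts $(p,\varepsilon)$-settled with probability at least $1-\delta$. If $p<1/n$, then $C$ rounds suffice, whatever $\mathcal I$ is.*

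We use two published results.

- Two parties with shared random coins and a noiseless channel can decide which of two $b$-bit integers is smaller, with any fixed positive error probability, using $O(\log b)$ bits (Nisan, 1993).
- Any noiseless two-party protocol of length $k$ can be simulated deterministically over our channels in $O(k)$ rounds, with error probability $e^{-\Omega(k)}$ (Schulman, 1996).

**LEMMA 4.** *Suppose two agents know $\tau$ and $\tau'$, respectively, with values in $\mathbb N\cup\{\infty\}$ and mutual information at most $\mathcal I'$. For fixed $\zeta\in(0,1)$, both can determine whether $\tau<\tau'$, with error probability at most $\zeta$, in $O(\log(2+\mathcal I'))$ rounds.*

*Proof.* Let $b=\lceil3(\mathcal I'+1)/\zeta\rceil$. Mark the point $\infty$ and the quantiles $\min\{s:\mu(\tau\le s)\ge l2^{-b}\}$ for $1\le l<2^b$. The marked points and the gaps they leave partition $\mathbb N\cup\{\infty\}$ into at most $2^{b+1}$ intervals. Each gap contains $\tau$ with probability at most $2^{-b}$.

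Let $u$ be the probability that $\tau$ and $\tau'$ lie in the same gap. Under the product of the marginals this event has probability at most $2^{-b}$. The data processing inequality gives $\mathcal I'\ge ub-1$, so $u\le\zeta/3$.

Outside this event it suffices to compare the indices of the two intervals. Use Nisan's protocol with error $\zeta/3$, and fix its coins so that the error under $\mu$ is no larger. Pad it to a sufficient length and simulate it with error at most $\zeta/3$. ∎

The next proof improves a tentative forecast in small steps and uses its squared error to bound their number. This device is familiar from Aaronson (2005) and from multicalibration (Hébert-Johnson et al., 2018).

*Proof of Theorem 3.* Fix a positive rational $a\le\min\{\varepsilon/2,(1-p)/3,\delta/5\}$. Put $H=\lfloor2d/a^4\rfloor+1$ and $\zeta=a^2/(8H)$.

The protocol has at most $H$ stages. At the start of a stage, agent $i$ has information $\mathcal H_i$ and holds a rational vector $r_i\in[0,1]^d$, initially zero. Let $Z$ be the event that the $r_i$ are not all equal. Each stage will add at most $\zeta$ to $\mu(Z)$, so that $\mu(Z)+\zeta\le a^2/8$ at the start of each of the first $H$ stages.

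A stage is based on the following construction, which involves no messages. Start with $A_i=\Omega$ and let $R$ denote the current $\bigcap_jA_j$. At steps $1,2,\dots$ the agents take turns cyclically. In $i$'s turn, delete from $A_i$ the states at which at least one of the following holds:

(i) $\mu(R\mid\mathcal H_i)<a/n$;

(ii) $\mu(R\cap Z\mid\mathcal H_i)>a\,\mu(R\mid\mathcal H_i)$;

(iii) $E\big(v\cdot(Y-r_i)1_R\mid\mathcal H_i\big)>a\,\mu(R\mid\mathcal H_i)$ for some signed coordinate vector $v$.

Let $\tau_i$ be the step at which the state is deleted from $A_i$, or $\infty$ if it never is. Let $v_i$ be the first vector, in a fixed order, that satisfies (iii) at that step, or zero if there is none. Agent $i$ knows $\tau_i$ and $v_i$. Let $i^*$ be the first agent with the smallest $\tau_i$, and put $v^*=v_{i^*}$.

The parts removed from $R$ at different steps are disjoint. As in Lemma 1, those removed under (i) have total probability at most $a$. Those removed under (ii) have total probability at most $\mu(Z)/a\le a$. Those removed under (iii) make up the event $\{v^*\ne0\}$, and summing (iii) over the steps gives

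$$E\big(v^*\cdot(Y-r_{i^*})\big)\ge a\,\mu(v^*\ne0).\tag{6}$$

There are two cases. Which one applies is determined by the model and does not depend on the state.

*Case 1: $\mu(v^*\ne0)\ge a$.* Each pair of agents compares its $\tau$'s by Lemma 4. The results and the vectors $v_i$ are sent to everyone, with a constant number of repetitions. The error probabilities can be chosen so that each agent obtains a vector $\hat v_i$, zero or a signed coordinate vector, and all the $\hat v_i$ equal $v^*$ outside an event of probability $\zeta$. Each agent replaces $r_i$ by the projection of $r_i+(a^2/2)\hat v_i$ onto $[0,1]^d$, and the next stage begins.

By (6),

$$E\big(\hat v_1\cdot(Y-r_1)\big)\ge a^2-2(\mu(Z)+\zeta)\ge3a^2/4.$$

So the update lowers $E\|Y-r_1\|_2^2$ by at least $3a^4/4-a^4/4=a^4/2$. This quantity starts at no more than $d$. Hence Case 1 cannot occur $H$ times.

*Case 2: $\mu(v^*\ne0)<a$.* Let $A_i$ and $R$ now denote the limit sets. Then $\mu(R)\ge1-3a$. By dominated convergence, none of (i)–(iii) holds on $A_i$. The protocol ends with a poll on $(A_i)$, of constant length, with $\rho\le(a/n)^2$. Put

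$$K_i=\{\mu(R\mid\mathcal G_i)\ge1-a\}\subseteq A_i,\qquad F=(R\setminus Z)\cap\bigcap_iK_i.$$

Apply Lemma 3 with $\gamma=a/n$. Part (b) gives $R\cap N_i\subseteq K_i$, so $\mu(F)\ge1-3a-\mu(Z)-n^2\rho\ge1-5a$. On $K_i$, part (c) gives $\mu(R\cap Z\mid\mathcal G_i)\le a$, and then part (a) gives $\mu(F\mid\mathcal G_i)\ge1-2a-n^2\rho\ge p$. Part (c) with $U=v\cdot(Y-r_i)$ gives $\|q_i-r_i\|_\infty\le2a\le\varepsilon$ on $K_i$.

On $F$ all the $r_i$ are equal, and each agent knows his own. So each event $F\cap\{r_1=r\}$ is $p$-evident, and the forecasts are settled on $F$.

It remains to count rounds. After $k$ rounds the mutual information between two agents is at most $\mathcal I+2nk$. The next stage therefore takes $O(\log(2+\mathcal I+2nk))$ rounds. As there are at most $H$ stages, the total is $O(\log(2+\mathcal I))$.

Finally, let $p<1/n$, and require also that $(n+1)a\le\delta(1-np)$. Omit the deletions. If for some $i$ the event $\|E(Y\mid\mathcal H_i)-r_i\|_\infty>a$ has probability at least $a$, let $i^*=i$. On that event let $v^*$ be a signed coordinate vector witnessing the inequality, and elsewhere let it be zero. Then (6) holds. Agent $i$ alone knows $v^*$, so the update of Case 1 takes a constant number of rounds.

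After fewer than $H$ updates no such $i$ remains, and the protocol stops. The event $W=Z^c\cap\bigcap_i\{\|q_i-r_i\|_\infty\le a\}$ then has $\mu(W^c)\le(n+1)a$. Lemma 1, for one date and $\gamma=p$, gives a $p$-evident $V\subseteq W$ with $\mu(V)\ge1-\delta$. Split $V$ according to $r_1$ as before. ∎

The bound $O(\log\log M)$ cannot be improved when $p>1/n$ and the tolerance is small. For two agents and $p>2/3$, this remains true if we ask only for common belief that the forecasts are close to each other.

**THEOREM 4.** *For each large $M$ there is a common prior model with at most $M$ types per agent in which the following hold. The implied constants do not depend on $M$.*

(a) *Let $d=n$, $p>1/n+2\varepsilon$, and $\delta<1$. Every protocol that leaves the forecasts $(p,\varepsilon)$-settled with probability at least $1-\delta$ has $\Omega(\log\log M)$ rounds. This is so even if all messages are public and noiseless.*

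(b) *Let $n=2$, $d=1$, and $3p>2+2\varepsilon$. Every protocol over the noisy channels after which $|q_1-q_2|\le\varepsilon$ is common $p$-belief with positive probability has $\Omega(\log\log M)$ rounds.*

The model is an $n$-agent version of the distribution used by Viola (2015) and Braverman and Weinstein (2016) to show that comparing integers is hard. Lemma 5 is the corresponding discrepancy bound.

Let $L=\lfloor\log M/\log n\rfloor$. Agent $i$ observes a string $X_i\in\{0,\dots,n-1\}^L$. A position $s\in\{1,\dots,L\}$ is drawn uniformly and is not observed. The strings share a uniform prefix of length $s-1$. Their symbols at position $s$ form a uniform permutation of the alphabet. All later symbols are independent and uniform. Let $Y^i=1$ if $X_i$ is lexicographically smallest, and $Y^i=0$ otherwise. In part (b) the agents forecast $Y^1$.

For a function $f$ from strings to $[0,1]$ and a prefix $u$, write $f(u)$ for the average of $f$ over the strings that begin with $u$. Along a uniform string these averages form a martingale. Its squared increments have expected sum at most $1/4$. By the Cauchy–Schwarz inequality, its absolute increments have expected sum at most $\sqrt L/2$.

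**LEMMA 5.** *For all such functions $f_1,\dots,f_n$ and every $l$,*

$$\Big|E\Big((Y^l-1/n)\prod_if_i(X_i)\Big)\Big|\le\frac n{2\sqrt L}.$$

*Proof.* Given $s$, the prefix $u$, and the permutation $\pi$, the product has mean $\prod_if_i(u\pi_i)$. The variable $Y^l-1/n$ depends only on $\pi$ and has mean zero, so we may subtract $\prod_if_i(u)$ from this product. The left side is then at most $\sum_iE|f_i(u\pi_i)-f_i(u)|$. Each term is the average over $s$ of the expected absolute $s$th increment of a martingale as above, and so is at most $1/(2\sqrt L)$. ∎

*Proof of Theorem 4.* Let $F$ be a non-null $p$-evident event. Let $x$ be the smallest string such that $F\cap\{X_i=x\}$ is not null for some $i$. On this event $Y^i=1$, and agent $i$ gives it probability at least $p$. Thus

$$q_i^i\ge p\quad\text{on }F\cap\{X_i=x\}.\tag{7}$$

(a) Let $F$ be the event that it is common $p$-belief that all forecasts are within $\varepsilon$ of $r$. Since agents know their own forecasts, all forecasts are indeed within $\varepsilon$ of $r$ on $F$. If $F$ is not null, (7) shows that some coordinate of $r$ is at least $p-\varepsilon$. So $\max_lq_1^l\ge p-2\varepsilon$ almost everywhere that the forecasts are settled. Moreover, $\max_lq_1^l\ge1/n$ always. If agent 1 guesses the index $\hat l$ that maximizes $q_1^l$, then

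$$E(Y^{\hat l}-1/n)\ge(1-\delta)(p-2\varepsilon-1/n).$$

Suppose the protocol has $k$ rounds, and fix the noise and the randomizing devices. The profiles that produce given messages and a given guess form a product set. There are at most $n2^{n(n-1)k}$ such sets. By Lemma 5 the left side is at most $n^22^{n(n-1)k}/(2\sqrt L)$. Hence $k=\Omega(\log L)$.

(b) Let $S=\{|q_1-q_2|\le\varepsilon\}$, and suppose $F=C^p(S)$ is not null after $k$ rounds. Exchanging the agents and replacing $Y^1$ by $1-Y^1$ if necessary, assume that the smallest string $x$ belongs to agent 1. Put $\sigma=3p-2-2\varepsilon>0$.

Agent 2's posterior on $X_1$ is his conditional prior reweighted by a function $w$. Here $w(x')$ is the probability that he receives what he did, when $X_1=x'$ and he sends what he did. Thus $\eta^k\le w\le1$, and $w$ belongs to a fixed family of at most $4^k$ functions. For a string $y$, let $y^{(s)}$ be its prefix of length $s$ with the last bit reversed. Define

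$$G_w(y,h)=\frac1L\sum_{s\ge h}(2y_s-1)\,w(y^{(s)}).$$

Consider a state in $F\cap S\cap\{X_1=x\}$. Let $y$ be agent 2's string and $h$ the first position at which it differs from $x$. By (7), $q_2\ge p-\varepsilon$. Agent 2 also gives probability at least $p$ to $F$, and hence to $X_1\ge x$. So he gives at least $2p-1-\varepsilon$ to $x\le X_1<y$, and at most $1-p+\varepsilon$ to $X_1>y$.

Every string between $x$ and $y$ shares their first $h-1$ bits. Therefore, among the strings with this prefix, his probability of $X_1<y$ exceeds that of $X_1>y$ by at least $\sigma$. This difference is $G_w(y,h)$ divided by a normalizing constant of at least $\eta^k$. Hence

$$G_w(y,h)\ge\sigma\eta^k\quad\text{for some }w\text{ in the family.}\tag{8}$$

On $F\cap\{X_1=x\}$ agent 1 gives probability at least $2p-1$ to $F\cap S$, and therefore to (8).

We now bound the prior probability of (8). Given $X_1=x$ and $h$, the bits of $y$ after position $h$ are uniform. Fix $w$ and let $m_s=w(y_1\dots y_s)$. Then

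$$w(y^{(s)})=m_{s-1}-(m_s-m_{s-1}).$$

The sum $\sum_{s>h}(2y_s-1)m_{s-1}$ has orthogonal terms bounded by one, so its expected absolute value is at most $\sqrt L$. The increments $m_s-m_{s-1}$ contribute at most $\sqrt L/2$, and the term $s=h$ at most one. Thus $E|G_w(y,h)|\le3/\sqrt L$.

By Markov's inequality and a union bound, (8) has probability at most $3\cdot4^k/(\sigma\eta^k\sqrt L)$ given $X_1=x$. By Lemma 2, the messages raise agent 1's probability of it by a factor of at most $\lambda^k$. Therefore

$$2p-1\le\frac{3\,(4\lambda/\eta)^k}{\sigma\sqrt L},$$

and again $k=\Omega(\log L)$. ∎

Theorems 3 and 4 leave open the boundary case $p=1/n$.

## References

Aaronson, S. (2005). "The Complexity of Agreement," *Proc. 37th ACM Symposium on Theory of Computing*, 634–643.

Blackwell, D., and Dubins, L. (1962). "Merging of Opinions with Increasing Information," *Ann. Math. Statist.* **33**, 882–886.

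Braverman, M., and Weinstein, O. (2016). "A Discrepancy Lower Bound for Information Complexity," *Algorithmica* **76**, 846–864.

Cripps, M. W., Ely, J. C., Mailath, G. J., and Samuelson, L. (2008). "Common Learning," *Econometrica* **76**, 909–933.

Cripps, M. W., Ely, J. C., Mailath, G. J., and Samuelson, L. (2013). "Common Learning with Intertemporal Dependence," *Int. J. Game Theory* **42**, 55–98.

Geanakoplos, J., and Polemarchakis, H. (1982). "We Can't Disagree Forever," *J. Econ. Theory* **28**, 192–200.

Halpern, J. Y., and Moses, Y. (1990). "Knowledge and Common Knowledge in a Distributed Environment," *J. ACM* **37**, 549–587.

Halpern, J. Y., and Tuttle, M. R. (1993). "Knowledge, Probability, and Adversaries," *J. ACM* **40**, 917–962.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). "Multicalibration: Calibration for the (Computationally-Identifiable) Masses," *Proc. 35th International Conference on Machine Learning*, 1939–1948.

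Kajii, A., and Morris, S. (1997a). "Common p-Belief: The General Case," *Games Econ. Behav.* **18**, 73–82.

Kajii, A., and Morris, S. (1997b). "The Robustness of Equilibria to Incomplete Information," *Econometrica* **65**, 1283–1309.

Kalai, E., and Lehrer, E. (1993). "Rational Learning Leads to Nash Equilibrium," *Econometrica* **61**, 1019–1045.

Monderer, D., and Samet, D. (1989). "Approximating Common Knowledge with Common Beliefs," *Games Econ. Behav.* **1**, 170–190.

Monderer, D., and Samet, D. (1995). "Stochastic Common Learning," *Games Econ. Behav.* **9**, 161–171.

Morris, S., and Shin, H. S. (1997). "Approximate Common Knowledge and Co-ordination: Recent Lessons from Game Theory," *J. Logic Lang. Inform.* **6**, 171–190.

Nisan, N. (1993). "The Communication Complexity of Threshold Gates," in *Combinatorics, Paul Erdős Is Eighty*, Vol. 1, 301–315. Budapest: János Bolyai Mathematical Society.

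Oyama, D., and Tercieux, O. (2010). "Robust Equilibria under Non-Common Priors," *J. Econ. Theory* **145**, 752–784.

Rubinstein, A. (1989). "The Electronic Mail Game: Strategic Behavior under 'Almost Common Knowledge'," *Amer. Econ. Rev.* **79**, 385–391.

Schulman, L. J. (1996). "Coding for Interactive Communication," *IEEE Trans. Inform. Theory* **42**, 1745–1756.

Steiner, J., and Stewart, C. (2011). "Communication, Timing, and Common Learning," *J. Econ. Theory* **146**, 230–247.

Viola, E. (2015). "The Communication Complexity of Addition," *Combinatorica* **35**, 703–747.
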